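\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\BPoA}{\mathit{BPoA}}
\newcommand{\ind}{\mathbf{1}}

\title{Bayesian Funding Games: \\Many Rounds but not Full Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study the $k$-round Funding Game of Bar-Noy et al., in which $m$ identical items are handed out in linearly growing bundles to myopic agents with concave valuations, in order of verified value per item. With complete information its Price of Anarchy is $1+\frac1k$. We ask whether it still tends to 1 when valuations are private. It does not, even for two agents whose valuations are independent and known to within a factor arbitrarily close to 1, and even if all past requests are public.

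For correlated priors we find the limit exactly. If the size of the first bundle is a multiple of 3 that tends to infinity with $k$, and $\log m=o(\sqrt k)$, the Bayesian Price of Anarchy tends to $2$ when requests stay sealed and to $\frac98$ when they are published after each round. The limit returns to 1 if each agent must also state the verified value of the rest of the current bundle. For independent priors this modified game has a Bayesian Price of Anarchy of $1+O(k^{-1/2}\log^{3/2}k)$ as $k\to\infty$, uniformly in the number of items and agents.
\end{abstract}

\section{Introduction}

A supplier who cannot charge for a scarce resource has to rely on what the applicants are able to demonstrate. Bar-Noy, Gai, Johnson, Krishnamachari and Rabanca \cite{BGJKR} model this situation by the Funding Game. Each agent asks for some number of identical items and states their value, which it cannot exaggerate. The highest ratio greedy (HRG) mechanism then serves the requests in decreasing order of value per item.

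They prove two guarantees for concave valuations. A single round has a Price of Anarchy ($PoA$) of 2, and this remains true when valuations are private and independent. Splitting the supply over $k$ rounds, with bundle sizes proportional to $1,2,\dots,k$, lowers the $PoA$ to $1+\frac1k$ for myopic agents. The second guarantee, however, assumes that the agents know each other's valuations. In this paper we ask what many rounds achieve when they do not. One might expect uncertainty to cost only a few rounds of learning. We show that it can cost a constant fraction of the welfare, and that the fraction depends on what the supplier discloses.

\subsection{Motivation}

With complete information, welfare is lost because agents ask for too much: a few valuable items carry many poor ones past the cutoff. Small bundles limit this padding. Applicants for funding rarely know where the cutoff will fall, and this creates the opposite problem. A larger request has a lower ratio and may be rejected, so an agent may ask for too little. When all the strong applicants are cautious at once, part of the bundle goes to weak applicants or to nobody. This loss scales with the bundle, so smaller bundles need not reduce its total.

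The question also bears on a practical choice. A funding agency can publish the outcome of each call, or it can tell each applicant only about its own grant. Our bounds measure the worst-case difference between the two policies.

\subsection{Related work}

We group earlier work by the number of rounds and by what the agents know.

\paragraph{One round, verified values.}
Partial verification goes back to Green and Laffont \cite{GL} and, in algorithmic mechanism design, to Nisan and Ronen \cite{NR}. Fotakis, Krysta and Ventre \cite{FKV} use it in place of money to obtain truthful combinatorial auctions. Their bidders can report a whole valuation. In the Funding Game an agent reports a single point, and the best point depends on its rivals.

\paragraph{One round, incomplete information.}
Smoothness arguments extend $PoA$ bounds to independent priors \cite{Rough}, and this is how \cite{BGJKR} obtains its Bayesian bound. Correlated priors can be much worse, as Bhawalkar and Roughgarden \cite{BR} showed for item bidding. Our examples resemble Nash's demand game \cite{Nash} with priority rationing. The study of outcomes across all information structures is developed by Bergemann and Morris \cite{BM}, and we use the familiar device of certifying a $PoA$ bound by weighting equilibrium constraints (see \cite{NaR}).

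\paragraph{Many rounds, complete information.}
The closest work is the bound $1+\frac1k$ of \cite{BGJKR}. Its proof uses the fact that, after each round, no remaining marginal value exceeds the average value of the items just allocated. This fails under uncertainty, and the proof is not a smoothness argument. We know of no earlier Bayesian analysis of the $k$-round game.

\paragraph{Many rounds, incomplete information.}
Syrgkanis and Tardos \cite{ST} give constant $PoA$ bounds for sequential first-price auctions with far-sighted bidders, in matching and matroid settings. They point out that early play correlates later behavior even when valuations are independent. We meet the same difficulty, in a model with myopic agents and no payments.

\subsection{Contributions}

Our main result is that, over correlated priors, the Bayesian $PoA$ of the $k$-round HRG mechanism with myopic agents tends to $2$ with sealed requests and to $\frac98$ with published requests (Corollary \ref{cor:main}). This holds for the bundle sizes of \cite{BGJKR} when the first bundle is a growing multiple of 3 and $\log m=o(\sqrt k)$. Some bound on $m$ is necessary, at least with sealed requests: for fixed $k$ the Bayesian $PoA$ is then unbounded (Proposition \ref{prop:unbounded}).

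For independent priors the two upper bounds hold with no condition on $m$. We do not determine the limits in this case, but we show that efficiency still fails (Theorems \ref{thm:lower} and \ref{thm:indep}). We also show that one more verified number per agent and round restores convergence to 1 (Theorem \ref{thm:any}). Table \ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\caption{The $PoA$ as $k\to\infty$ for myopic agents and bundle sizes $m^1,2m^1,\dots,km^1$, with $m^1$ a multiple of 6. The last row assumes $m^1\to\infty$ and $\log m=o(\sqrt k)$. With complete information the limit for HRG is 1 \cite{BGJKR}.}\label{tab}
\begin{tabular}{l|c|c|c}
 & sealed requests & published requests & with supplements\\ \hline
independent priors & in $[4/3,\,2]$ & in $[1+10^{-6},\,9/8]$ & $1$\\
correlated priors & $2$ & $9/8$ & $1$
\end{tabular}
\end{table}

\section{Preliminaries}

There are $n$ agents and $m$ identical items. Agent $i$ has a valuation $v_i$ on $\{0,\dots,m\}$ with $v_i(0)=0$. We call $\mu_i(x)=v_i(x)-v_i(x-1)$ the {\em worth} of its $x$-th {\em unit}, and assume that $\mu_i$ is nonnegative and nonincreasing. We set $\mu_i(x)=0$ for $x>m$. The valuation profile is drawn from a common prior with finite support, which may be correlated unless we say otherwise. The optimal welfare $\OPT$ is the total worth of the $m$ best units. We assume $\E[\OPT]>0$.

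A {\em schedule} consists of positive bundle sizes $m^1,\dots,m^k$ with sum $m$. Let $M=\max_t m^t$. The schedule is {\em balanced} if $M\le 2m/k$. The {\em linear} schedule $m^t=t\,m^1$ of \cite{BGJKR} is balanced.

If agent $i$ holds $a_i^t$ items before round $t$, its valuation in that round is $v_i^t(y)=v_i(a_i^t+y)-v_i(a_i^t)$. It chooses a request size $y_i^t\in\{0,\dots,m^t\}$, where 0 means no request. As in the multiple-round model of \cite{BGJKR}, a request for $y$ items carries the value $v_i^t(y)$; a lower claim could never increase the current grant. The {\em ratio} of the request is $v_i^t(y)/y$. HRG serves requests in decreasing order of ratio until the bundle runs out, breaking ties by index and possibly serving the last request in part. Unallocated items are not carried over. We write $u_i^t$ for the value that $i$ gains in round $t$, and $u_i^t(y)$ for the value it would gain by unilaterally requesting $y$ instead. The social welfare is $\SW=\sum_{i,t}u_i^t$.

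Each agent knows its own valuation and its own past requests and grants. A {\em disclosure policy} may give it further signals about earlier rounds. The game is {\em sealed} if there are no such signals, and {\em open} if all requests, with their values, are published after each round.

\begin{definition}
A profile of possibly mixed strategies is a myopic Bayesian equilibrium if in every round $t$ each agent $i$ uses only requests $y$ that maximize the conditional expectation of $u_i^t(y)$ given its information. For a given schedule and disclosure policy, the Bayesian Price of Anarchy is
$$\BPoA=\sup\frac{\E[\OPT]}{\E[\SW]},$$
where the supremum is over the number of agents, the prior and the equilibrium.
\end{definition}

Equilibria exist, since each round is a finite Bayesian game once the earlier strategies are fixed. We use the equilibrium condition in the following form. If a weight $\omega\ge0$ and a request size $y$ are determined by the information and the actual request of agent $i$ in round $t$, then
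\begin{equation}\label{eq:eq}
\E\big[\omega\,(u_i^t(y)-u_i^t)\big]\le0 .
\end{equation}

We also consider HRG {\em with supplements}. Here a request for $y<m^t$ items must come with a second request, for the other $m^t-y$ items at their verified value $v_i^t(m^t)-v_i^t(y)$. This is a request the agent could make in a later round if its first one were granted. HRG ranks all requests separately, placing an agent's first request before its supplement in case of a tie. By concavity, a supplement is served only after the first request has been served in full.

\section{Single-round games}

We start with an example of the loss caused by caution. There are three items and two agents, and $\delta>0$ is small. A {\em cautious} type has units worth $1,1-3\delta,1-3\delta$, and a {\em bold} type has three units worth $1-\delta$. The three profiles with at least one cautious agent are equally likely. Let cautious types request one item and bold types three. A bold agent receives two items and cannot do better. A cautious agent who asks for more receives nothing against a bold rival and at most two items against a cautious one, so it does not gain. In this equilibrium one item is unallocated with probability $\frac13$, and a ninth of the supply is lost.

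We now collect some facts about a single round $t$. Each item has a {\em ratio} $b$, that of the request on which it is granted, and a {\em worth} $\mu$, that of the unit it provides. Unallocated items have $b=\mu=0$. For a level $\lambda>0$, define
\begin{align*}
w^t(\lambda)&=\text{the number of items of round $t$ with } b\le\lambda,\\
Q_i^t(\lambda)&=|\{x>a_i^t:\mu_i(x)>\lambda\}| .
\end{align*}
We call $w^t(\lambda)$ the {\em slack}. Let $d_i^t=\mu_i(a_i^t+1)$ and $s_i^t=\mu_i(a_i^t+M)$. Every item that $i$ can receive in round $t$ has worth in $[s_i^t,d_i^t]$. Agent $i$ is {\em deep} at level $\lambda$ in round $t$ if $Q_i^t(\lambda)\ge M$, or equivalently if $s_i^t>\lambda$. Every request of a deep agent has ratio above $\lambda$, and a deep agent was also deep in all earlier rounds. We omit $\lambda$ when it is clear.

\begin{lemma}\label{lem:facts}
Statements (a) and (b) hold with or without supplements, and (c) holds without them.
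\begin{enumerate}
\item[(a)] The items granted on one request have average worth at least its ratio. Hence the ratios of all $m$ items sum to at most $\SW$.
\item[(b)] An agent who switches to a request of size $y$ and ratio above $\lambda$ receives at least $\min\{y,w^t(\lambda)\}$ items.
\item[(c)] If $i$ is deep and $w^t>0$, then $u_i^t(m^t)-u_i^t\ge s_i^tw^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from concavity. If $w^t>0$, the requests with ratio above $\lambda$ are all served in full and have total size $m^t-w^t$. Only these can precede a new request with ratio above $\lambda$, which gives (b). In (c) their total includes $y_i^t$, so requesting $m^t$ yields at least $y_i^t+w^t$ items. \qed
\end{proof}

An agent who asks for the whole bundle thus gains the slack when there is any, and otherwise risks at most its own request. The next lemma gives weights that balance these two effects among $q$ agents. Requests are measured as fractions of the bundle. The weights depend on $q$, and this is why disclosure will matter.

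\begin{lemma}\label{lem:weights}
For each $q\ge1$ there is a function $f_q:[0,1]\to[0,1]$ such that, for all $y_1,\dots,y_q\in[0,1]$ with sum $S$:
\begin{enumerate}
\item[(a)] if $0\le w\le 1-S$, then $w\,\big(1-\sum_i f_q(y_i)\big)\le\frac19$;
\item[(b)] $\sum_i y_if_q(y_i)\le\frac19+8(1-S)^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) we may assume that $w=1-S>0$ and that all $f_q(y_i)<1$.

For $q=1$ let $f_1(y)=\ind\{y<\frac89\}$. Then (a) is immediate, and $yf_1(y)\le8(1-y)$ gives (b).

For $q=2$ let $h(y)=\max\{0,\min\{1,4-7y\}\}$ and $f_2(y)=\min\{1,h(y)/(9y)\}$, with $f_2(0)=1$. Part (a) becomes
$$\frac{h(y_1)}{y_1}+\frac{h(y_2)}{y_2}+\frac1w\ge9,\qquad\text{where } y_1+y_2+w=1 .$$
Each $h(y_i)/y_i$ is at least $1/y_i$ or at least $4/y_i-7$. According to whether we use the second bound zero, one or two times, the Cauchy--Schwarz inequality bounds the left side below by $3^2$, $4^2-7$ or $5^2-14$. All three are at least 9. For (b), note that $h$ is nonincreasing and 7-Lipschitz, and $h(y)+h(1-y)=1$. Hence $h(y_1)+h(y_2)\le1+7(1-S)^+$.

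For $q\ge3$ let $f_q(y)=(\frac4{3q}-y)^+$. Then $1-\sum_if_q(y_i)\le S-\frac13=\frac23-w$, and $w(\frac23-w)\le\frac19$ gives (a). Each term in (b) is at most $4/(9q^2)$, which settles $q\ge4$. For $q=3$, if some $y_i\ge\frac49$ the sum is at most $\frac8{81}$. Otherwise it is at most $\frac49S-\frac13S^2\le\frac19+\frac29(1-S)$. \qed
\end{proof}

\section{Multiple-round games}\label{sec:multi}

In this section we show that, up to a small error, welfare is lost only through slack that occurs while some agent is deep. Fix a balanced schedule, any disclosure policy and a myopic Bayesian equilibrium. Everything in this section holds with or without supplements. The index $k+1$ refers to the state after the last round. Let
$$R^t(\lambda)=\sum_i\min\{Q_i^t(\lambda),M\},\qquad \Phi(\lambda)=\frac1M\sum_{t=1}^kR^t(\lambda)\,w^t(\lambda),\qquad \lambda_0=\frac{\E[\OPT]}{km}.$$
The unmet demand $R^t$ is nonincreasing in $t$. Our first lemma says that large unmet demand and large slack seldom occur together.

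\begin{lemma}\label{lem:phi}
Let $D=1+\log_2m$. Then $\E\int_{\lambda_0}^\infty\Phi\,d\lambda\le D\cdot\E[\OPT]$. For an independent prior the same holds with $D=3+\ln(8k^3)$.
\end{lemma}
\begin{proof}
Write $\Phi=\sum_{i,t}I_i^t$, where $I_i^t=\min\{Q_i^t,M\}\,w^t/M\le\min\{Q_i^t,w^t\}$. With $y$ ranging over the powers of two in $[1,m^t]$, we have
$$I_i^t\le\sum_y y\cdot\ind\{y\le\min\{Q_i^t,w^t\}\}.$$
If the indicator for $y$ equals 1 at some level, the request $y$ would be served in full, by Lemma \ref{lem:facts}(b). All such levels lie below $\mu_i(a_i^t+y)$. So the term for $y$ integrates to at most $u_i^t(y)$. Applying (\ref{eq:eq}) for each $i$, $t$ and $y$ proves the first claim.

Now let the prior be independent, and put $\lambda_1=8k^3\lambda_0$. For fixed $\lambda$, requesting $\min\{Q_i^t(\lambda),m^t\}$ gains at least $\lambda I_i^t(\lambda)$. Thus $\lambda\,\E[\Phi(\lambda)]\le\E[\SW]$, and the levels in $[\lambda_0,\lambda_1]$ contribute at most $\ln(8k^3)\,\E[\OPT]$.

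For the higher levels, let $V_i$ be the total worth of the units of $i$ that are worth more than $\lambda_1$. Let $\OPT_{-i}$ be the optimal welfare without $i$, which is independent of $V_i$. Put $y=\lceil\frac12\min\{Q_i^t(\lambda_1),m^t\}\rceil$. The integral of $I_i^t$ over $[\lambda_1,\infty)$ is at most $2v_i^t(y)$, and also at most $V_im^t/M$. If the request $y$ would not be served in full, the other agents would receive at least $m^t/2$ items with ratio above $\lambda_1$. Therefore
$$\int_{\lambda_1}^\infty I_i^t\,d\lambda\le2u_i^t(y)+\frac{m^t}M\,V_i\cdot\ind\{\OPT_{-i}\ge\lambda_1m^t/2\}.$$
By Markov's inequality and $M\ge m/k$, the last term has expectation at most $\E[V_i]/(4k)$. So the higher levels contribute at most $2\E[\SW]+\frac14\sum_i\E[V_i]$.

Finally, the event $\OPT_{-i}<\lambda_1m/2$ has probability at least $\frac12$. On this event the other agents have fewer than $m/2$ units worth more than $\lambda_1$, so the optimal allocation gives $i$ a value of at least $V_i/2$. By independence, $\E[\OPT]\ge\frac14\sum_i\E[V_i]$. \qed
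\end{proof}

Fix a parameter $\epsilon\in[2/k,1/6]$, so that $M\le\epsilon m$. Call an index $t\le k+1$ {\em late} at level $\lambda$ if $\lambda\ge\lambda_0$ and $\sum_{r<t}w^r(\lambda)\ge\epsilon m$. Lateness is preserved when $t$ or $\lambda$ increases, and $t$ is late exactly when $\lambda\ge p^t$, for some $p^t\in[\lambda_0,\infty]$. At a level $\lambda\ge\lambda_0$, the rounds that are not late have total slack at most $2\epsilon m$.

Let $K(\lambda)=R^\tau(\lambda)/M$, where $\tau$ is the first late index, and let $K(\lambda)=0$ if there is none. Put $Z=\int_0^\infty K\,d\lambda$. In sums over items, $t$ denotes the round of the item.

\begin{lemma}\label{lem:late}
\begin{enumerate}
\item[(a)] $\E[Z]\le D\cdot\E[\OPT]/(\epsilon m)$.
\item[(b)] At each level $\lambda$, at most $K$ agents are ever deep in a late round. In late rounds, a total of at most $MK$ items with $\mu>\lambda$ go to agents that are not deep.
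\item[(c)] $\sum_{\rm items}(\mu-\max\{b,p^t\})^+\le MZ$.
\end{enumerate}
\end{lemma}
\begin{proof}
The rounds before $\tau$ give $\Phi\ge\epsilon mK$, and $K=0$ below $\lambda_0$. So (a) follows from Lemma \ref{lem:phi}. Each agent counted in (b) contributes $M$ to $R^\tau$, and each item counted in (b) lowers $R^t$ by one. The sum in (c) is the integral over $\lambda$ of the number of items in late rounds with $b\le\lambda<\mu$. Such items never go to deep agents, so (b) applies. \qed
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $U(\lambda)$ be the total slack, at level $\lambda$, of the late rounds in which some agent is deep. Then, with an absolute implied constant,
$$\E[\OPT]\le\E[\SW]+\E\int_0^\infty U\,d\lambda+O\Big(\epsilon\ln\frac1\epsilon+\frac D{\epsilon k}\Big)\,\E[\OPT].$$
\end{theorem}
\begin{proof}
Fix an outcome with $\OPT>0$, and let $\Lambda=3\,\OPT/m$. Let $A(\lambda)$ count the items with $\mu>\lambda$, and let $P(\lambda)$ count those with $\mu\le\lambda<b$. Then $\OPT-\SW$ is the integral of
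$$\mathit{loss}(\lambda)=\min\Big\{m,\sum_iQ_i^1\Big\}-A=\min\Big\{m-A,\sum_iQ_i^{k+1}\Big\}.$$
The levels below $\lambda_0$ contribute at most $m\lambda_0$.

\smallskip\noindent{\bf The loss at one level.} We claim that for $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:loss}
\mathit{loss}(\lambda)\le U+MK+(2\epsilon m+P)\cdot\ind\{\lambda\le\Lambda\}.
\end{equation}
If some late index $t$ has no deep agent, then $\sum_iQ_i^{k+1}\le R^t\le MK$ and we are done. Otherwise $\sum_tw^t\le2\epsilon m+U$. For $\lambda\le\Lambda$ the claim follows from $m-A\le\sum_tw^t+P$. For $\lambda>\Lambda$, at most $m/3$ items have $b>\lambda$, by Lemma \ref{lem:facts}(a). Hence $U\ge\frac23m-2\epsilon m\ge m/3$, while $\mathit{loss}(\lambda)\le\OPT/\lambda\le m/3$.

\smallskip\noindent{\bf The cost of padding.} We have $\int_0^\Lambda P\,d\lambda=\sum_{\rm items}(\min\{b,\Lambda\}-\mu)^+$. Consider a request of ratio $b>0$ in round $t$. Put $c=\min\{b,\Lambda\}$ and $p=\max\{b,p^t\}$, with $1/p=0$ if $p=\infty$. Since $c\le p$, each item granted on the request satisfies
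$$(c-\mu)^+\le c\,(1-\mu/p)^+\le c\,(1-\mu/p)+(\mu-p)^+ .$$
When we sum over these items, Lemma \ref{lem:facts}(a) lets us replace $1-\mu/p$ by $1-b/p=\int_b^pb\lambda^{-2}d\lambda$. Summing over requests and using Lemma \ref{lem:late}(c) gives
$$\int_0^\Lambda P\,d\lambda\le MZ+\int_0^\infty\frac{\min\{\lambda,\Lambda\}}{\lambda^2}\sum_{{\rm items}:\ b\le\lambda<p^t}b\;\,d\lambda .$$
The inner sum runs over the slack of the rounds that are not late. It is at most $m\lambda$ for $\lambda<\lambda_0$, and at most $\min\{2\epsilon m\lambda,\OPT\}$ otherwise. Splitting the integral at $\Lambda$ and at $\Lambda/(6\epsilon)$, we obtain
$$\int_0^\Lambda P\,d\lambda\le MZ+m\lambda_0+6\epsilon\Big(2+\ln\frac1{6\epsilon}\Big)\OPT .$$
Together with (\ref{eq:loss}), this yields
$$\OPT-\SW\le\int_0^\infty U\,d\lambda+2MZ+2m\lambda_0+6\epsilon\Big(3+\ln\frac1{6\epsilon}\Big)\OPT .$$
Take expectations, and use Lemma \ref{lem:late}(a), $M\le2m/k$ and $2m\lambda_0\le\epsilon\,\E[\OPT]$. \qed
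\end{proof}

\section{Evaluating the Bayesian PoA}

We first bound the integral of $U$ in each version of the game, and then construct equilibria showing that the resulting limits are attained.

\subsection{Upper bounds}

Let $\psi(x)=x\ln(1/x)$. The next two theorems hold over all priors with $D=1+\log_2m$, and over independent priors with $D=3+\ln(8k^3)$. The constant $c_0>0$ and the implied constants are absolute.

\begin{theorem}\label{thm:any}
For a balanced schedule with $D/k\le c_0$ and any disclosure policy, HRG has $\BPoA\le2+O(\psi(\sqrt{D/k}))$, and HRG with supplements has $\BPoA\le1+O(\psi(\sqrt{D/k}))$.
\end{theorem}
\begin{proof}
In round $t$, let $j$ maximize $s_j^t$. A deep agent exists only at levels $\lambda<s_j^t$. At each of these levels, Lemma \ref{lem:facts}(b) shows that $j$ would receive at least $w^t(\lambda)$ items by requesting $m^t$. Hence
$$\int_0^{s_j^t}w^t\,d\lambda\le u_j^t(m^t)\le\sum_iu_i^t(m^t),$$
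and (\ref{eq:eq}) gives $\E\int U\,d\lambda\le\E[\SW]$. With supplements, the requests of a deep agent cover the whole bundle at ratios above $\lambda$, so $U=0$. In both cases, apply Theorem \ref{thm:reduction} with $\epsilon=\sqrt{D/k}$. \qed
\end{proof}

To apply Lemma \ref{lem:weights} we need a number $q$ that all agents know. The number of deep agents is private, but in the open game the number of recent large winners can stand in for it.

\begin{theorem}\label{thm:open}
For a balanced schedule with $D^2/k\le c_0$, the open game under HRG has $\BPoA\le\frac98+O(\psi((D^2/k)^{1/4}))$.
\end{theorem}
\begin{proof}
Let $J=\lceil\sqrt k\rceil$. For $t>J$, the {\em window} of $t$ consists of rounds $t-J,\dots,t-1$. An agent is {\em starved} in round $t$ if it received fewer than $M$ items in the window. At level $\lambda$, call round $t$ {\em settled} if $t-J$ is late, and let $C^t$ be the set of agents who received at least $M$ items with $b>\lambda$ in the window. A deep agent is either starved or in $C^t$, but not both.

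In a settled round, give each deep agent the weight
$$\omega_i=\begin{cases}f_{|C^t|}(y_i^t/m^t)/d_i^t&\text{if } i\in C^t,\\ 1/s_i^t&\text{if $i$ is starved.}\end{cases}$$
All other weights are zero. The published requests determine $C^t$ and whether $t$ is settled. So (\ref{eq:eq}) gives $\E[\omega_i\Delta_i]\le0$, where $\Delta_i=u_i^t(m^t)-u_i^t$.

\smallskip\noindent{\bf One round.} We claim that in a settled round with a deep agent,
\begin{equation}\label{eq:round}
w^t\le\frac{m^t}9+\sum_i\omega_i\Delta_i+e_1+e_2+e_3+e_4,
\end{equation}
where the error terms are
\begin{align*}
e_1&=\textstyle\sum_{i\text{ deep and starved}}u_i^t/s_i^t,\\
e_2&=2M\cdot\ind\{\text{some member of $C^t$ is not deep}\},\\
e_3&=8\cdot|\{\text{items of round $t$ with $b>\lambda$ given to agents outside } C^t\}|,\\
e_4&=\textstyle M\sum_{i\in C^t\text{ deep}}(1-s_i^t/d_i^t).
\end{align*}
A deep starved agent contributes $u_i^t(m^t)/s_i^t\ge w^t$ to $\sum_i\omega_i\Delta_i+e_1$. For a deep $i\in C^t$, write $\phi_i=f_{|C^t|}(y_i^t/m^t)$, and let $X_i\le y_i^t$ be its grant. Then $\omega_i\Delta_i\ge-\phi_iX_i$. These terms sum to at least $-M$, so (\ref{eq:round}) holds if $e_2>0$. It also holds if $C^t$ is empty, because then a deep starved agent exists.

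It remains to treat a nonempty $C^t$ whose members are all deep. If $w^t>0$, then $w^t\le m^t-\sum_{i\in C^t}y_i^t$, and Lemma \ref{lem:facts}(c) gives
$$\sum_{i\in C^t}\omega_i\Delta_i\ge w^t\sum_{i\in C^t}\phi_i-e_4 .$$
Now (\ref{eq:round}) follows from Lemma \ref{lem:weights}(a). If $w^t=0$, then $\sum_{i\in C^t}y_i^t\ge m^t-e_3/8$. Lemma \ref{lem:weights}(b) gives $\sum_{i\in C^t}\phi_iy_i^t\le m^t/9+e_3$, and (\ref{eq:round}) follows again.

\smallskip\noindent{\bf Three counts.} Let $G(\lambda)$ count the items with $b>\lambda$ given in late rounds to agents that are not deep. At most $MK$ of them have $\mu>\lambda$. By Lemmas \ref{lem:facts}(a) and \ref{lem:late}(c), the number of the others integrates to at most
$$\sum_{{\rm items}:\ b>p^t}(b-\mu)^+\le\sum_{{\rm items}:\ b>p^t}(\mu-b)^+\le MZ .$$
Hence $\int G\,d\lambda\le2MZ$.

Let $H(\lambda)$ count the items given in late rounds to deep starved agents. Within any $J$ consecutive rounds, an agent receives at most $2M$ items while starved: at most $M$ in the last such round, and fewer than $M$ in the window of that round. Since $k\le J^2$, Lemma \ref{lem:late}(b) gives $H\le2MJK$.

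Call a pair $(i,t)$ a {\em drop} at level $\lambda$ if $t$ is settled and $i$ is deep in round $t-J$ but not in round $t$. Each agent has at most $J$ drops, so there are at most $JK(\lambda)$ in all.

\smallskip\noindent{\bf The error terms.} Let $\bar e_j$ be $e_j$ summed over the settled rounds with a deep agent and integrated over $\lambda$.

A starved agent appears in $e_1$ only for $p^t\le\lambda<s_i^t$. If there are such levels, its term integrates to at most $u_i^t(1-p^t/s_i^t)$. This is at most the sum of $\mu-p^t$ over its items in round $t$, as these have $\mu\ge s_i^t$. So $\bar e_1$ is at most the integral of the number of items with $\mu>\lambda$ given to starved agents in late rounds. Thus $\bar e_1\le\int(H+MK)\,d\lambda\le3MJZ$.

If $i\in C^t$ is not deep, then either $(i,t)$ is a drop, or the window of $t$ contains $M$ items counted by $G$. Each item lies in at most $J$ windows. So $e_2>0$ in at most $JK+JG/M$ rounds, and $\bar e_2\le6MJZ$.

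Every item in $e_3$ is counted by $G$ or by $H$, so $\bar e_3\le32MJZ$.

For $e_4$ we use $1-s_i^t/d_i^t\le\int_{s_i^t}^{d_i^t}d\lambda'/\lambda'$. Suppose $i\in C^t$ is deep at level $\lambda$ and $s_i^t\le\lambda'<d_i^t$, so that $\lambda'>\lambda$. In the window, $i$ received at least $M$ items, each worth at least $d_i^t$. Hence $(i,t)$ is a drop at level $\lambda'$. It follows that
$$\bar e_4\le M\int_0^\infty\!\int_\lambda^\infty\frac{JK(\lambda')}{\lambda'}\,d\lambda'\,d\lambda=MJZ .$$

\smallskip\noindent{\bf Summing up.} At most $J$ late rounds are not settled. They contribute at most $MJK$ to $U$, since $K\ge1$ if any of them has a deep agent. The bundles of the settled rounds with a deep agent have total size at most $U$ plus the number of items with $b>\lambda$. The latter number integrates to at most $\SW$. Summing (\ref{eq:round}) over rounds, integrating and taking expectations gives
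$$\frac89\,\E\int_0^\infty U\,d\lambda\le\frac19\,\E[\SW]+43MJ\,\E[Z].$$
By Lemma \ref{lem:late}(a), $MJ\,\E[Z]\le4D\,\E[\OPT]/(\epsilon\sqrt k)$. Theorem \ref{thm:reduction} with $\epsilon=(D^2/k)^{1/4}$ finishes the proof. \qed
\end{proof}

This proof uses only the identities, grants and ratios of past winners. The supplier need not publish rejected requests.

\subsection{Lower bounds}

Our constructions use small differences in worth to control the order of service. Fix $\delta\in(0,\frac12]$. For $1\le r\le4m$, a unit of {\em rank} $r$ is a unit worth $1-\delta(2m)^{r-4m}$, a number in $[1-\delta,1)$. A request whose last unit has rank $r$ has ratio at least $1-\delta(2m)^{r-4m}$. A request whose last unit has a higher rank has ratio at most $1-2\delta(2m)^{r-4m}$. So {\em the request that ends at the lower rank is served first}.

In Theorems \ref{thm:lower} and \ref{thm:indep} the loss takes the form of unallocated items. This is inessential: an extra agent with a tiny constant worth per unit would collect these items without affecting anyone else.

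\begin{theorem}\label{thm:lower}
Consider HRG with a nondecreasing schedule and any $k\ge1$.
\begin{enumerate}
\item[(a)] If 3 divides every $m^t$, the open game has $\BPoA\ge\frac98$, already with two agents.
\item[(b)] If $N\ge2$ divides every $m^t$, the sealed game has $\BPoA\ge\frac{2N}{N+1}$. For $N=2$ this bound of $\frac43$ holds over independent priors.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N=3$ in (a), and put $c^t=m^t/N$. A {\em plan} for an agent marks each round as cautious or bold. It also specifies a grant $g^t\in[c^t,m^t-c^t]$, with $g^t=c^t$ in cautious rounds. A plan defines a valuation as follows. Split the units into consecutive groups of sizes $g^1,\dots,g^k$, and let the rest form group $k+1$. Group $t$ has rank $2t$, with one exception: if round $t$ is bold, the first $c^t$ units of group $t+1$ have rank $2t+1$. That group is large enough, because $g^{t+1}\ge c^{t+1}\ge c^t$ and the last group has at least $c^k$ units. The valuation is concave, and it determines the marks.

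The agent requests $c^t$ items in a cautious round and $g^t+c^t$ in a bold round. Suppose that it holds exactly its first $t-1$ groups. Then a cautious request ends at rank at most $2t$, and a bold request ends at rank $2t+1$. Any request for more than $g^t$ items ends at rank at least $2t+2$ in a cautious round, and at least $2t+1$ in a bold round. In both constructions below every agent with a plan receives exactly $g^t$, so these are the only deviations to check.

(a) There are two agents, and $g^t=2c^t$ in bold rounds. Independently for each round, the pair of marks is uniform over the three pairs with at least one cautious mark. A bold agent faces a cautious one, and cannot overtake it with a request above $2c^t$. The requests published before round $t$ depend only on earlier marks. So a cautious agent believes its rival to be bold with probability $\frac12$. A larger request gains nothing in that case and at most $v_i^t(2c^t)\le2v_i^t(c^t)$ otherwise. We thus have an equilibrium. In each round $c^t$ items are unallocated with probability $\frac13$, so $\E[\SW]\le\frac89m$. Since $\OPT\ge(1-\delta)m$, the bound follows as $\delta\to0$.

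(b) Agents $1,\dots,N-1$ have the plan that is always cautious. Agent $N$ has the plan that is always bold, with $g^t=c^t$. With probability $\frac12$ all agents are present. Otherwise exactly one of the first $N-1$, chosen uniformly, is present. Absent agents have the zero valuation and request nothing. For $N=2$ only one valuation is random, so the prior is independent.

Agent $N$ cannot overtake the others with a request above $c^t$. A cautious agent receives $c^t$ items in either case, so it always believes that it is alone with probability $1/N$. If it is not alone, a larger request is preceded by requests for $(N-2)c^t+2c^t=m^t$ items. Its expected gain from a larger request is therefore at most $v_i^t(m^t)/N\le v_i^t(c^t)$. In this equilibrium $\E[\SW]\le\frac12(m+m/N)$, while $\OPT\ge(1-\delta)m$. \qed
\end{proof}

Taking $N=m^1$ in Theorem \ref{thm:lower}(b), and using Theorems \ref{thm:any}, \ref{thm:open} and \ref{thm:lower}(a), gives our main result.

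\begin{corollary}\label{cor:main}
Let $k\to\infty$ along linear schedules such that $3$ divides $m^1$, $m^1\to\infty$ and $\log m=o(\sqrt k)$; for example, $m^1=3k$. Over correlated priors, the $\BPoA$ of HRG tends to $2$ in the sealed game and to $\frac98$ in the open game. With supplements it tends to $1$ under every disclosure policy.
\end{corollary}

Theorem \ref{thm:lower}(a) uses correlation to keep the two agents in step. We next show that independence and publicity together still leave a constant loss. We make no attempt to optimize the constant.

\begin{theorem}\label{thm:indep}
Consider the open game under HRG with a nondecreasing balanced schedule, $k\ge28$ and $M\ge400$. For every $0<\delta\le10^{-6}$ there are two agents with independent valuations, all of whose units have worth in $[1-\delta,1]$, and a myopic Bayesian equilibrium with $\E[\OPT]\ge(1+10^{-6})\,\E[\SW]$.
\end{theorem}
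\begin{proof}
We list the units of both agents in order of rank. A {\em stretch} is a sequence of units of consecutive distinct ranks that belong alternately to the two agents. A {\em fork} uses three consecutive ranks $r-1,r,r+1$. In it, agent 1 has $M$ units of rank $r$. Agent 2 has $M$ units of rank $r-1$ or $M$ units of rank $r+1$, according to an independent fair coin; we call it {\em strong} or {\em weak} respectively.

Let $\gamma=\lfloor m/(14M)\rfloor\ge m/(28M)$. The list starts with a stretch of length $\lceil m/2\rceil$. For $j=1,\dots,\gamma$ it continues with a stretch of length $\ell_j\in\{M,\dots,4M-1\}$ and then fork $j$. A final stretch completes both valuations, which we truncate at $m$ units. For fixed lengths $\ell_j$ only the valuation of agent 2 is random.

\smallskip\noindent{\bf The equilibrium.} Consider a round with bundle size $B$. Suppose first that at least $B$ unreceived units precede the first fork whose coin is not yet public, or that no such fork is left. Then each agent requests its share of the $B$ unreceived units of lowest rank. A larger request would be served last and would gain nothing more.

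Otherwise we are in a {\em fork round}. The agents have $\alpha_1$ and $\alpha_2$ unreceived units before the fork, with $\alpha_1+\alpha_2<B$. Suppose each agent $i$ requests either $\alpha_i$ or $B$. Then any request for at most $\alpha_i$ items is served in full. All larger requests end in the fork and take the same place in the order of service. So one of $\alpha_i$ and $B$ is a best response. The strong type prefers $B$, which yields at least $B-\alpha_1>\alpha_2$ items. Let agent 1 and the weak type play an equilibrium of the remaining $2\times2$ game, chosen by a fixed rule. The size or the value of the request of agent 2 then reveals the coin.

Since $\ell_j\ge M$, the unreceived units before a fork are the end of a stretch, so $|\alpha_1-\alpha_2|\le1$. A fork round ends after more than $m/2$ items have been offered, so $B\ge m/(2k)\ge M/4\ge100$. All $\gamma$ fork rounds take place. Indeed, if fork $j$ were the first not reached, every item would be a unit before it or be unallocated in an earlier fork round. This would give $m\le\lceil m/2\rceil+j(4M-1)+3M(j-1)<m$.

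Call a fork round {\em good} if $0.72B\le\alpha_1+\alpha_2\le0.88B$. Then both $\alpha_i$ lie in $[0.355B,0.445B]$. In a good round, let agent 1 and the weak type make their small requests with probabilities
$$x_1=\frac{v_2^t(\alpha_2)}{v_2^t(B-\alpha_1)}\in\Big[\frac12,1\Big],\qquad x_2=\frac{v_1^t(B)-2v_1^t(\alpha_1)}{v_1^t(B)-v_1^t(B-\alpha_2)}\in\Big[\frac15,1\Big].$$
These make both of them indifferent, so they form an equilibrium. The expected number of unallocated items is at least $\frac12x_1x_2\cdot0.12B\ge M/800$.

\smallskip\noindent{\bf Choosing the lengths.} Draw the $\ell_j$ independently and uniformly, and condition on the play up to the end of fork round $j-1$, which does not depend on $\ell_j$. Number the items in the order of the rounds. Let $z$ be the number of items offered so far plus the number of unreceived units before fork $j$. Then fork round $j$ is the round containing item $z+1$, and $\alpha_1+\alpha_2$ is the number of earlier items in that round.

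The item $z+1$ is uniform over $3M$ consecutive items. At least $M$ of these lie in rounds entirely within this range. In such a round at least $0.16B-1\ge0.15B$ positions are good. So fork round $j$ is good with probability at least $\frac1{20}$. For some fixed choice of the lengths, the expected number of unallocated items is therefore at least $\gamma M/16000\ge m/448000$. As $\OPT\ge(1-\delta)m$, the theorem follows. \qed
\end{proof}

Finally, for correlated priors the dependence on $m$ in the first bound of Theorem \ref{thm:any} cannot be removed.

\begin{proposition}\label{prop:unbounded}
Let $k\ge1$ and $L\ge4$ be integers, and let $T=k(k+1)/2$. For the linear schedule with $m^1=L^{3L}$, the sealed game under HRG has $\BPoA\ge L/(24T)$.
\end{proposition}
\begin{proof}
Take the agents of Theorem \ref{thm:lower}(b) with $N=m^1$ and $\delta=\frac12$, so that $c^t=t$ and $m=TN$. Put $o_j=TL^{3j}$ for $j=1,\dots,L$. Lower the worth of unit $T+x$ of the cautious valuation to $\sum_{j:\,x\le o_j}L^{-2j}$, for every $x\ge1$.

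The prior has states $0,\dots,L$, with probabilities proportional to the weights $\pi_0=22T$ and $\pi_j=L^{2j}$. In state 0 all agents are present. In state $j\ge1$, a uniformly random set of $NL^{-3j}$ cautious agents is present. In that state every unit of agent $N$ is worth $L^{-2j-1}$, and it requests every bundle in full, which is a best response. All other requests are as before, so a present cautious agent receives $t$ items in round $t$ in every state and learns nothing.

Its request has weighted gain at least $\pi_0/2=11T$. Consider a larger request, of size $y$ and value $V$. It gains nothing in state 0. It is served in state $j\ge1$ only if $V\ge yL^{-2j-1}$, and then
$$V\le T+\sum_{l=1}^LL^{-2l}\min\{y,o_l\}\le2TL^j+2yL^{-2j-2}\le2TL^j+V/2 .$$
Its weighted gain is thus at most $\sum_{j:\,V\le4TL^j}\frac N{N-1}L^{-j}V\le2\cdot4T\cdot\frac43<11T$. So we have an equilibrium.

The weighted welfare is at most $22Tm+\sum_j(mL^{-j}+m/L)\le24Tm$. In state $j$, giving $o_j$ items to each present cautious agent yields at least $mL^{-2j}$. So the weighted optimum is at least $Lm$. \qed
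\end{proof}

\section{Discussion}

We have shown that many small rounds remove the cost of padding in the Funding Game but not the cost of caution. For myopic agents with correlated valuations, in the regime of Corollary \ref{cor:main}, the worst-case loss tends to one half of the optimal welfare when requests are sealed and to one ninth when they are published. It vanishes if each agent must also put a value on the part of the bundle it did not request.

Several questions remain open. For independent priors there are gaps between $\frac43$ and $2$ in the sealed game, and between $1+10^{-6}$ and $\frac98$ in the open game. For correlated priors we do not know whether a bound on $m$ is needed in the open game or with supplements. Our error terms are also larger than the $\frac1k$ of \cite{BGJKR}, and it would be interesting to know whether supplements recover that rate.

\end{document}
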